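\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\derives}{\mathrel{:\!-}}
\newcommand{\Dp}{\Delta_2^P}
\newcommand{\Tp}{\Theta_2^P}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\FPC}{\mathrm{FPC}}
\newcommand{\sch}{\mathcal{S}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\Best}{\mathit{Best}}
\newcommand{\p}[1]{\mathit{#1}}

\title{Abductive Logic Programs with Penalization:\\
Normal Form and Expressive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
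Perri, Scarcello and Leone proved that relevance and necessity in abduction
with penalization are $\Dp$-complete, and that computing an optimal solution
is $\FPNP$-complete, already for ground positive programs.

We strengthen these results from completeness to capture. We determine which
queries a fixed program expresses on unordered databases, when its hypotheses
and observations consist of all ground atoms of given predicates and penalties
are natural numbers. Our constructions use only \emph{covering programs}.
These have no negation, recursion, constraints or built-in predicates, one atom
in each rule body, and at most two rules for each observed predicate.

For each input signature and answer arity, a \emph{single} covering program
expresses every $\Dp$ query, if polynomially many numeric constants are
available. Only the number of these constants and the penalties vary with the
query, and both depend on the database only through the size of its domain.
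With constants and penalties of this kind, bipartite covering programs express
exactly the queries of fixed-point logic with counting. Without numeric
constants and with all penalties equal to one, covering programs express
exactly the $\Tp$ queries. This gives a characterization of $\Tp$ on unordered
structures by Lindstr\"om quantifiers, whose existence was left open by Dawar,
Gottlob and Hella.
\end{abstract}

\section{Introduction}

An abductive reasoner looks for assumptions from which a background theory
yields the observed facts. In logic programming the theory is a program, and
the assumptions are atoms that may be added to it (Kakas and Mancarella 1990).
Since there are usually many explanations, one may charge a penalty for each
assumption and keep the cheapest explanations. In a diagnosis, for instance, a
rare fault is charged more than a common one.

Perri, Scarcello and Leone (2005) developed this \emph{abduction with
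penalization} for the stable model semantics. Their principal results concern
three tasks:
\begin{itemize}
\item deciding whether a hypothesis is \emph{relevant}, that is, in some
optimal solution;
\item deciding whether it is \emph{necessary}, that is, in all of them;
\item computing an optimal solution.
\end{itemize}
For ground programs, the first two are $\Dp$-complete and the third is
$\FPNP$-complete. Positive programs without constraints are already hard, so
negation does not raise the complexity of these tasks.

A completeness theorem lets a polynomial-time reduction prepare the instance.
In their reductions, the program is built from the input, and the penalties
carry the distances of a travelling salesman instance. Such a theorem does not
say what can be expressed by a program that is written once and then applied
to raw data. The two matters can be far apart. Datalog is complete for
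polynomial time, yet it cannot tell whether a database has an even number of
elements. A language \emph{captures} a complexity class if it expresses
exactly the queries in that class.

In this paper we show that abduction with penalization captures $\Dp$, and
that a very small fragment suffices. A \emph{covering program} consists of
pairs of rules
\[ o(\bar Z)\derives\alpha. \qquad o(\bar Z)\derives\beta. \]
and of single rules of this form. Here $\alpha$ and $\beta$ are input atoms or
hypotheses, each pair or single rule has its own predicate $o$, and all ground
instances of $o(\bar Z)$ are observed. The hypotheses are all ground atoms of
certain predicates. A covering program is \emph{bipartite} if these predicates
can be divided into two sides so that no pair has two hypotheses from the same
side.

We consider two kinds of penalties. \emph{Unit} penalties are all equal to
one, and come with no constants besides those of the database.
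\emph{Oblivious} penalties come with polynomially many extra constants
$1,\dots,N$. They are computed in polynomial time from the size of the domain,
the predicate of a hypothesis and its numeric arguments, so they cannot depend
on the facts in the database. Figure~\ref{fig:results} gives the results. No
order on the database is assumed.

\begin{figure}[ht]
\centering
\begin{tabular}{lcc}
 & Unit penalties & Oblivious penalties\\ \hline
General programs & $\Tp$ & $\Dp$\\
Covering programs & $\Tp$ & $\Dp$\\
Bipartite covering programs & a proper part of $\FPC$ & $\FPC$\\ \hline
\end{tabular}
\caption{The queries expressed by relevance, and also by necessity. $\FPC$ is
fixed-point logic with counting.}
\label{fig:results}
\end{figure}

Our contributions are as follows.
\begin{itemize}
\item For each input signature and answer arity, we construct one covering
program that expresses every $\Dp$ query under suitable oblivious penalties.
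Every optimal solution contains the whole answer to the query
(Theorem~\ref{th:delta}). The three hardness results above follow.
\item We show that negation, recursion and constraints can be compiled away
independently of the data. On consistent instances, the optimal solutions
are preserved up to auxiliary and numeric hypotheses
(Corollary~\ref{cor:negation}).
\item We prove that covering programs with unit penalties capture $\Tp$
(Theorem~\ref{th:theta}). We deduce that first-order logic with one vectorized
Lindstr\"om quantifier captures $\Tp$ without an order
(Corollary~\ref{cor:logic}).
\item We prove that bipartite covering programs with oblivious penalties
capture $\FPC$, and hence polynomial time on ordered databases
(Theorem~\ref{th:fpc}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} defines
abductive queries. Section~\ref{sec:kr} shows how covering programs represent
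optimization problems. Section~\ref{sec:power} contains the capture theorems.
Earlier work, including the sources of our techniques, is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. The
appendix proves the translation on which the constructions rest.

\section{Preliminaries on Logic Programs and Databases}\label{sec:prelim}

\subsection{Programs and abduction}

Programs are finite and function-free. They may contain negation as failure
and strong constraints, and they have the stable model semantics. Variables
range over all constants of the program, so a head variable need not occur in
the body.

Following Perri et al.\ (2005), a \emph{problem of abduction with
penalization} is a tuple $\langle H,P,O,\gamma\rangle$. Here $P$ is a program,
$H$ is a finite set of ground atoms that occur in no rule head, $O$ is a
finite set of ground literals, and $\gamma$ assigns a penalty to each member
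of $H$. Our penalties are natural numbers written in binary. A set
$S\subseteq H$ is an \emph{admissible solution} if some stable model of
$P\cup S$ satisfies $O$. Its \emph{cost} is $\sum_{h\in S}\gamma(h)$, and it
is \emph{optimal} if no admissible solution costs less. The problem is
\emph{consistent} if it has an admissible solution.

\subsection{Databases and queries}

A \emph{signature} $\sigma$ is a finite set of predicates. A \emph{database}
$D$ over $\sigma$ consists of a finite nonempty domain $U$ and a set of ground
$\sigma$-atoms over $U$. We always write $n=|U|$. A machine receives $n$ in
unary, followed by the truth tables of the predicates with respect to an
arbitrary order of $U$.

A \emph{query} of arity $r\geq0$ maps each database $D$ to a relation
$Q(D)\subseteq U^r$ and commutes with isomorphisms. It belongs to a complexity
class if the problem of deciding $\bar a\in Q(D)$, given $D$ and $\bar a$,
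belongs to that class.

\section{A Model of Abductive Queries}\label{sec:model}

We first describe how a fixed program gives a problem of abduction on each
database. We then define the fragment used in our constructions.

\begin{definition}[Abductive schema]
A \emph{schema} $\sch$ over $\sigma$ consists of a constant-free program $P$,
finitely many \emph{hypothesis predicates} outside $\sigma$, finitely many
\emph{observed predicates}, a polynomial $N$ with natural coefficients, and a
penalty function $\gamma$. Input and hypothesis predicates occur in no head of
$P$. Each observed predicate is marked positive or negative. Each position of
a hypothesis or observed predicate has the sort \emph{element} or
\emph{number}, and input predicates have only element positions. If $N=0$, the
number sort is not used, and we call $\sch$ \emph{number-free}.

On a database $D$, the elements are the members of $U$, and the numbers are
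new constants $1,\dots,N(n)$. The problem $\sch(D)$ is defined as follows.
\begin{itemize}
\item Its program consists of $P$, the facts of $D$, and facts $\p{elem}(a)$
and $\p{num}(i)$ that list the constants.
\item Its hypotheses are all well-sorted ground atoms of the hypothesis
predicates.
\item Its observations are all well-sorted ground atoms of the observed
predicates, negated if the predicate is marked negative.
\item The penalty of $h$ is $\gamma(D,h)$. The function $\gamma$ must be
computable in polynomial time and invariant under isomorphisms of databases,
which leave the numbers fixed.
\end{itemize}
A function of $D$ and $h$ is \emph{oblivious} if it is computable in polynomial
time and depends only on $n$, the predicate of $h$, and the number arguments
of $h$. A \emph{unit schema} is a number-free schema whose penalties are
all~$1$.
\end{definition}

In our constructions, the facts $\p{elem}(a)$ and $\p{num}(i)$ only put the
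constants into the Herbrand universe. No rule uses them.

\begin{definition}[Answers]
Let $\tau$ be a set of hypothesis predicates with only element positions,
called \emph{answer predicates}. We write $\Ans_\sch(D)$ for the set of
restrictions to $\tau$ of the optimal solutions of $\sch(D)$.

Suppose that $\tau=\{\p{ans}\}$. The \emph{relevance query} of $\sch$ returns
the tuples $\bar a$ for which $\p{ans}(\bar a)$ is relevant. The
\emph{necessity query} returns those for which it is necessary. We say that
$\sch$ \emph{determines} a query $Q$ if $\Ans_\sch(D)=\{Q(D)\}$ for every $D$,
where a relation is identified with its set of $\p{ans}$-atoms.
\end{definition}

If $\sch$ determines $Q$, then $Q$ is both its relevance query and its
necessity query, and $Q(D)$ can be read from any optimal solution.

\begin{definition}[Covering program]
Let $\alpha$ and $\beta$ be constant-free atoms of input or hypothesis
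predicates, in which every variable is used with one sort. Let $\bar Z$ list
their variables. The \emph{requirement} $[\alpha\vee\beta]$ is the pair of
rules $o(\bar Z)\derives\alpha$ and $o(\bar Z)\derives\beta$, where $o$ is a
new, positively observed predicate. The requirement $[\alpha]$ is defined in
the same way, with one rule.

A \emph{covering program} is a finite set of requirements, with no other
observed predicates. It is \emph{bipartite} if its hypothesis predicates can
be divided into a left and a right side so that no requirement
$[\alpha\vee\beta]$ has two hypotheses from the same side.
\end{definition}

A set $S$ is thus admissible exactly when $S\cup D$ contains an atom of every
ground instance of every requirement.

\begin{example}
Let $\sigma=\{\p{red}\}$, and take unit penalties for the hypothesis
predicates $a$ and $\p{ans}$. The requirements $[\p{red}(X)\vee a(X)]$ and
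$[a(X)\vee\p{ans}]$ form the bipartite program
\[
o_1(X)\derives\p{red}(X).\quad o_1(X)\derives a(X).\quad
o_2(X)\derives a(X).\quad o_2(X)\derives\p{ans}.
\]
Suppose that $m$ elements are red. The cheapest solution with $\p{ans}$ costs
$n-m+1$, and the only solution without it costs $n$. Hence $\p{ans}$ is
necessary exactly when $m\geq2$, and in that case $a$ holds exactly for the
elements that are not red. Minimization has done the work of both inequality
and negation.
\end{example}

\section{Knowledge Representation}\label{sec:kr}

We now show that covering programs can describe the optimal solutions of any
$\NP$ optimization problem on databases that always has a feasible solution.
We write the encodings in an intermediate language of weighted clauses.

\subsection{From weighted clauses to covering programs}

\begin{definition}[Clause system]
A \emph{clause system} $\Phi$ over $\sigma$ consists of finitely many sorted
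\emph{guessed predicates} and finitely many universally quantified,
constant-free, well-sorted clauses. A literal is a guessed atom, an input
atom, an equality between variables of one sort, or the negation of one of
these. Every clause must contain a negated guessed atom. The system is
\emph{implicative} if every clause has at most two literals and exactly one
negated guessed atom.

Given $D$ and $N$, a \emph{model} is a set of well-sorted ground guessed atoms
that satisfies the clauses. Given also integer weights for these atoms, a
\emph{best model} is a model of least total weight.
\end{definition}

The empty set is always a model. Weights may be negative.

\begin{theorem}\label{th:translation}
For every clause system $\Phi$ there is a covering program $P(\Phi)$, whose
hypothesis predicates include the guessed ones, with the following property.
For every $N$ and every oblivious weight function there are oblivious
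penalties such that, on every database:

\smallskip\noindent
\emph{(Soundness)} The guessed atoms of any optimal solution form a best
model.

\noindent
\emph{(Completeness)} Every best model arises in this way.

\smallskip\noindent
If $\Phi$ is implicative, then $P(\Phi)$ is bipartite. If $\Phi$ uses no
numbers, and for each guessed predicate one integer polynomial in $n$ gives
the weight of all its atoms, then some unit covering schema is also sound and
complete.
\end{theorem}

The proof is in Appendix~\ref{app:translation}.

\subsection{A universal program}

\begin{definition}[Optimization query]
Let $\tau$ be a signature disjoint from $\sigma$. Consider triples $(D,Y,c)$,
where $D$ is a database, $Y$ is a set of ground $\tau$-atoms over its domain,
and $c$ is a natural number. A set $F$ of such triples is an
\emph{optimization query} if it is closed under isomorphisms, belongs to
$\NP$, contains a triple for every $D$, and satisfies $c<2^{q(n)}$ for some
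polynomial $q$. It is \emph{small} if $c$ is bounded by a polynomial in $n$.
We write $\Best_F(D)$ for the set of all $Y$ that occur with $D$ and with the
least possible $c$.
\end{definition}

The program in the next theorem evaluates an arbitrary circuit on a numbered
copy of the database. The penalties select the circuit.

\begin{theorem}\label{th:universal}
For all $\sigma$ and $\tau$ there is a covering program $P_{\sigma,\tau}$ with
the following property. For every optimization query $F$, some polynomial $N$
and some oblivious penalty function make $P_{\sigma,\tau}$ a schema $\sch$
with $\Ans_\sch(D)=\Best_F(D)$ for all $D$.
\end{theorem}

\begin{proof}
\emph{(The program).} The guessed predicates are those of $\tau$, together
with $\p{pos}$, $\p{val}$, $\p{nand}$, and a predicate $\p{link}_R$ for each
$R\in\sigma\cup\tau$. Below, $x$ and $y$ denote element variables, $i,j,l$
denote number variables, and $a$ is the arity of $R$. Let $\Phi$ consist of
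the clauses obtained by expanding
\begin{gather*}
\p{pos}(x,i)\wedge\p{pos}(x,j)\rightarrow i=j,\qquad
\p{pos}(x,i)\wedge\p{pos}(y,i)\rightarrow x=y,\\
\p{nand}(i,j,l)\rightarrow
\bigl(\p{val}(l)\leftrightarrow\neg(\p{val}(i)\wedge\p{val}(j))\bigr),\\
\p{link}_R(i_1,\dots,i_a,j)\wedge\bigwedge_{t=1}^a\p{pos}(x_t,i_t)\rightarrow
\bigl(R(x_1,\dots,x_a)\leftrightarrow\p{val}(j)\bigr).
\end{gather*}
This clause system depends only on $\sigma$ and $\tau$. Put
$P_{\sigma,\tau}=P(\Phi)$.

\smallskip\noindent
\emph{(The weights).} Let $F$ be given, and write $q=q(n)$, which we may take
to be a positive integer. Since $F\in\NP$, a circuit $C_n$ of NAND gates that
verifies $F$ on the domain $\{1,\dots,n\}$ can be built in time polynomial in
$n$. It has an input wire for each ground $(\sigma\cup\tau)$-atom over this
domain, $q$ input wires for the bits of $c$, and input wires for a witness.
Its output wire is not an input, and it is true for some witness exactly when
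$(D,Y,c)\in F$. Choose $N$ so that $N(n)$ is at least $n$ and at least the
number of wires, and number the wires from $1$.

Call $\p{nand}(i,j,l)$ \emph{intended} if wire $l$ is the output of a gate
with inputs $i$ and $j$. Call $\p{link}_R(\bar\imath,j)$ intended if $j$ is
the input wire for $R(\bar\imath)$. Call $\p{pos}(x,i)$ intended if $i\leq n$.
Put $K=2^{q+1}$. Intended atoms weigh $-K$, and all other atoms of these
predicates weigh $K$. The atom $\p{val}(j)$ weighs $2^t$ if $j$ carries bit
$t$ of $c$, where $0\leq t<q$, and it weighs $-2^q$ if $j$ is the output wire.
All remaining atoms weigh $0$. These weights are oblivious.

\smallskip\noindent
\emph{(The best models).} Let $e$ be the number of intended $\p{nand}$ and
$\p{link}$ atoms. A model has at most $n$ atoms of $\p{pos}$. Hence its
$\p{pos}$, $\p{nand}$ and $\p{link}$ atoms contribute a multiple of $K$ that is
at least $-K(n+e)$. Equality holds exactly when $\p{nand}$ and $\p{link}$ are
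as intended and $\p{pos}$ is a bijection from $U$ to $\{1,\dots,n\}$. Call
such a model \emph{regular}.

In a regular model, $\p{val}$ describes a computation of $C_n$. Its input
consists of the copies of $D$ and of the $\tau$-part $Y$ under $\p{pos}$, some
number $c<2^q$, and some witness. Conversely, every choice of a bijection,
$Y$, $c$ and a witness gives a regular model. Its weight is $-K(n+e)+c-2^q$ if
the circuit accepts, and $-K(n+e)+c$ otherwise. A model that is not regular
weighs at least $-K(n+e)+K-2^q$.

The models of weight below $-K(n+e)$ are therefore exactly the accepting
regular ones. Since $F$ is closed under isomorphisms, these realize exactly
the pairs $(Y,c)$ with $(D,Y,c)\in F$, and there is at least one such pair. So
the $\tau$-parts of the best models are the members of $\Best_F(D)$.
Theorem~\ref{th:translation} supplies the penalties.
\end{proof}

\subsection{Unit penalties}

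With unit penalties, the problem has to be described by the rules. We use
Fagin's theorem (Fagin 1974) in Skolem normal form: an isomorphism-closed
class of finite structures in $\NP$ is defined by a sentence
$\exists\bar S\,\forall\bar x\,\exists\bar y\,\psi$, where $\bar S$ is a list
of relation variables and $\psi$ is quantifier-free. This theorem needs no
order.

\begin{theorem}\label{th:unit}
For every small optimization query $F$ there is a unit covering schema $\sch$
with $\Ans_\sch(D)=\Best_F(D)$ for all $D$.
\end{theorem}

\begin{proof}
Choose positive integers $e,d$ such that $c\leq en^d$ in every triple of $F$.
Take new $d$-ary predicates $T_1,\dots,T_e$. The structures $(D,Y,\bar T)$
with $(D,Y,\sum_i|T_i|)\in F$ form an isomorphism-closed class in $\NP$. Let
$\exists\bar S\,\forall\bar x\,\exists\bar y\,\psi$ define it, and let $a$ be
the length of $\bar x$.

We guess the predicates of $\tau$, $\bar T$ and $\bar S$, and a new predicate
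$G$. The clauses are obtained from
\[
G(\bar x,\bar y)\rightarrow\psi,\qquad
G(\bar x,\bar y)\wedge G(\bar x,\bar y')\rightarrow y_l=y'_l
\quad\text{for each }l,
\]
by putting $\psi$ into conjunctive normal form. The atoms of $\bar T$ weigh
$1$, those of $G$ weigh $-(en^d+1)$, and all others weigh $0$.

In every model, $G$ is a partial function of $\bar x$, so $|G|\leq n^a$. An
interpretation $(Y,\bar T)$ extends to a model with $|G|=n^a$ exactly when
$(D,Y,\sum_i|T_i|)\in F$. Such models exist, because $F$ has a triple for $D$
and every number up to $en^d$ is a possible value of $\sum_i|T_i|$. Losing one
atom of $G$ costs more than all atoms of $\bar T$ together. Hence the best
models are those that have $|G|=n^a$ and, subject to this, the least value of
$\sum_i|T_i|$. Their $\tau$-parts are the members of $\Best_F(D)$. Now apply
the last statement of Theorem~\ref{th:translation}.
\end{proof}

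\subsection{Eliminating negation}

The last two theorems give a normal form for all schemas, including those with
unstratified negation, constraints, negative observations and penalties that
depend on the data.

\begin{corollary}\label{cor:negation}
Let $\sch$ be a schema over $\sigma$ with answer predicates $\tau$. There is a
schema $\sch'$ with program $P_{\sigma,\tau}$ and oblivious penalties such
that $\Ans_{\sch'}(D)=\Ans_\sch(D)$ whenever $\sch(D)$ is consistent. If
$\sch$ is a unit schema, there is also a unit covering schema with this
property.
\end{corollary}

\begin{proof}
Put $(D,Y,c)$ into $F$ if $\sch(D)$ has an admissible solution with cost $c$
and $\tau$-part $Y$. Add the triple $(D,\emptyset,1+\sum_h\gamma(D,h))$ for
every $D$. The ground program has polynomial size, so membership in $F$ can be
verified by guessing a solution and a stable model. Thus $F$ is an
optimization query, and it is small if $\sch$ is a unit schema. If $\sch(D)$
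is consistent, the added triple is not optimal, and so
$\Best_F(D)=\Ans_\sch(D)$. Apply Theorem~\ref{th:universal} or
Theorem~\ref{th:unit}.
\end{proof}

If $\sch$ is number-free, we may take all its hypothesis predicates as answer
predicates. Its optimal solutions are then exactly the restrictions of those
of the covering schema, on every consistent instance.

\section{Expressive Power}\label{sec:power}

\subsection{Preliminaries on complexity and logic}

The class $\Dp$ consists of the problems decidable in polynomial time with an
$\NP$ oracle. The class $\Tp$ is obtained when all questions to the oracle
must be written down before any is answered. It coincides with polynomial time
with logarithmically many adaptive questions, and with logarithmic space with
an $\NP$ oracle (Wagner 1990; Buss and Hay 1991). It is closed under
polynomial-time truth-table reductions.

The logic $\FPC$ extends inflationary fixed-point logic by an ordered counting
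sort and by counting terms; see Otto (1997). It is closed under
interpretations defined in $\FPC$. It captures polynomial time on ordered
structures (Immerman 1986; Vardi 1982), but not on all structures (Cai,
F\"urer and Immerman 1992). We need two more known facts.

\begin{description}
\item[Unfolding.] For every $\FPC$ formula $\varphi(x_1,\dots,x_r)$ there are
a number $k\geq\max(r,1)$ and an algorithm that, in time polynomial in $n$,
lists formulas $\varphi_1,\dots,\varphi_s$ in the variables $x_1,\dots,x_k$.
Each formula is an input or equality literal, a conjunction or disjunction of
earlier formulas, or of the form $\exists^{\geq\theta}x_l\,\varphi_j$ with
$\varphi_j$ earlier and $0\leq\theta\leq n+1$. The formula $\varphi_s$ is
equivalent to $\varphi$ on databases with $n$ elements.

This is the usual translation of $\FPC$ into uniform symmetric threshold
circuits (Otto 1997; Anderson and Dawar 2017). One unrolls the fixed points,
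sharing subformulas, and substitutes all values for the counting variables.
Negations are then moved inwards by using
$\neg\exists^{\geq\theta}x\,\psi\equiv\exists^{\geq n-\theta+1}x\,\neg\psi$.

\item[Linear programming.] The feasibility and the optimum value of a linear
program are definable in $\FPC$, when rows and columns are indexed by
unordered sets and the entries are rationals in binary (Anderson, Dawar and
Holm 2015).
\end{description}

\subsection{Capture results}

The questions asked by an oracle machine may depend on the order in which the
database is encoded, although its output does not. We never select a canonical
order. Instead we minimize over orders and oracle answers together. Whichever
order attains the minimum, the answers that go with it are correct.

\begin{lemma}\label{lem:order}
For every query $Q$ in $\Dp$ there is an optimization query $F$ such that
$\Best_F(D)=\{Q(D)\}$ for all $D$. If $Q$ is in $\Tp$, then $F$ can be chosen
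small.
\end{lemma}

\begin{proof}
By testing all $n^r$ tuples, a polynomial-time machine with a SAT oracle
computes $Q(D)$ from the encoding of $D$ under any order $<$. We may assume
that, whatever answers it receives, the machine runs in polynomial time, asks
exactly $t=t(n)$ questions for a polynomial $t$, and outputs an $r$-ary
relation on $U$. If $Q\in\Tp$, we may also assume that the questions do not
depend on the answers.

Call $b\in\{0,1\}^t$ \emph{legal} for $(D,<)$ if, in the run that receives the
answers $b$, every question answered by $1$ is satisfiable. Legality is an
$\NP$ property. Define
\[
c(b)=\sum_{i=1}^t(1-b_i)2^{t-i}\quad\text{for }\Dp,\qquad
c(b)=\sum_{i=1}^t(1-b_i)\quad\text{for }\Tp.
\]
Put $(D,Y,c)$ into $F$ if there are an order $<$ and a legal string $b$ such
that the run outputs $Y$ and $c=c(b)$. This set is in $\NP$. It is closed
under isomorphisms because the order is quantified. It contains a triple for
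every $D$ because the true answers are legal. In the second case it is small.

Fix an order, and let $b^*$ be the string of true answers. Let $b\neq b^*$ be
legal. At the first position where they differ, the two runs ask the same
question. By legality, $b$ has $0$ there and $b^*$ has $1$. If the questions
do not depend on the answers, this holds at every position where the strings
differ. In both cases $c(b^*)<c(b)$.

Now take a triple for $D$ with the least $c$, witnessed by $<$ and $b$. By the
preceding paragraph, $b$ is the string of true answers for this order. Hence
$Y=Q(D)$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:delta}
For every signature $\sigma$ and arity $r$ there is a covering program
$P_{\sigma,r}$ such that the following are equivalent for each $r$-ary query
$Q$ over $\sigma$.
\begin{enumerate}
\item $Q$ is in $\Dp$.
\item $Q$ is the relevance query or the necessity query of some schema.
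\item $Q$ is determined by a schema with program $P_{\sigma,r}$, some
polynomial $N$, and oblivious penalties.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Membership).} Clearly (3) implies (2). For a fixed schema, the ground
version of $\sch(D)$ can be computed in polynomial time. Relevance and
necessity for ground programs are in $\Dp$ (Perri et al.\ 2005), so (2)
implies (1).

\smallskip\noindent
\emph{(Expressibility).} Let $P_{\sigma,r}$ be $P_{\sigma,\{\p{ans}\}}$ with
$\p{ans}$ of arity $r$. Lemma~\ref{lem:order} and Theorem~\ref{th:universal}
show that (1) implies (3).
\end{proof}

Strings can be represented as ordered databases, and then every $\Dp$ language
and every $\FPNP$ function is given by a $\Dp$ query. The map
$D\mapsto\sch(D)$ is computable in polynomial time. Theorem~\ref{th:delta}
therefore implies the hardness results of Perri et al.\ for relevance,
necessity and the computation of an optimal solution. It does so with a fixed
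nonrecursive program and with positive observations only.

We turn to unit penalties.

\begin{theorem}\label{th:theta}
The following are equivalent for each query $Q$.
\begin{enumerate}
\item $Q$ is in $\Tp$.
\item $Q$ is the relevance query or the necessity query of some unit schema.
\item $Q$ is determined by a unit covering schema.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Membership).} Again (3) implies (2). Consider a unit schema and a
hypothesis $h$. For each cost $c\in\{0,\dots,|H|\}$, ask whether there is an
admissible solution of cost $c$ that contains $h$, and whether there is one
that omits $h$. These $\NP$ questions can be asked together. The least $c$
with a positive answer is the optimal cost, and the two answers for this $c$
decide relevance and necessity. So (2) implies (1).

\smallskip\noindent
\emph{(Expressibility).} Lemma~\ref{lem:order} and Theorem~\ref{th:unit} show
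that (1) implies (3).
\end{proof}

A unit schema is a finite syntactic object, so Theorem~\ref{th:theta} gives an
effective syntax for the $\Tp$ queries. This can be restated with generalized
quantifiers. Let $\mathcal K$ be the class of finite graphs, with loops
allowed and with a distinguished set $A$ of vertices, in which some minimum
vertex cover meets $A$. Let $\mathrm{FO}(\mathcal K)$ be first-order logic
with the vectorized Lindstr\"om quantifier for $\mathcal K$. Thus, given
formulas with parameters that define edges and a set $A$ on $U^k$, for any
$k$, the logic can state that the resulting structure is in $\mathcal K$.

\begin{corollary}\label{cor:logic}
On arbitrary finite relational structures, $\mathrm{FO}(\mathcal K)$ defines
exactly the $\Tp$ queries.
\end{corollary}

\begin{proof}
\emph{(Membership).} The questions used in the last proof show that
$\mathcal K\in\Tp$. Each connective and quantifier gives a polynomial-time
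truth-table reduction to the queries defined by its subformulas and, where
needed, one further test for $\mathcal K$. That test can be asked in parallel
with the others, as follows. Suppose that $m$ parallel $\NP$ questions
determine the graph. For each $j\leq m$ and each question about the graph, ask
whether there are $j$ certified positive answers for which the resulting graph
satisfies that question. Then use the results for the true number $j$ of
positive answers. Induction on formulas gives membership in $\Tp$.

\smallskip\noindent
\emph{(Expressibility).} Let a unit covering schema determine $Q$. Form a
graph on its hypotheses. Join $\alpha$ and $\beta$ if $[\alpha\vee\beta]$ is a
ground requirement. Put a loop on a hypothesis if it is the only atom of a
ground requirement, or if the other atom is a false input atom. Since the
problem is consistent, its optimal solutions are the minimum vertex covers of
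this graph.

Given distinct elements $u,v$ as parameters, code $h(\bar a)$ by a tuple of
fixed length. The tuple consists of a fixed-length word over $\{u,v\}$ that
identifies $h$, followed by $\bar a$ and by copies of $u$. Tuples that code
nothing are isolated vertices. The edges and the set $A=\{\p{ans}(\bar x)\}$
are first-order definable. Apply the quantifier for $\mathcal K$, and quantify
$u\neq v$ existentially. This defines $Q$ when $n\geq2$. A first-order formula
handles the finitely many one-element databases.
\end{proof}

\subsection{Bipartite programs}

Bipartite programs can be evaluated in polynomial time. With oblivious
penalties, their expressive power can also be determined exactly.

\begin{theorem}\label{th:fpc}
The following are equivalent for each query $Q$.
\begin{enumerate}
\item $Q$ is definable in $\FPC$.
\item $Q$ is the relevance query or the necessity query of a bipartite
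covering schema with oblivious penalties.
\item $Q$ is determined by such a schema.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Membership).} As before, (3) implies (2). Assume (2). Introduce a
variable $x_h\in[0,1]$ for each hypothesis. Each ground requirement gives an
inequality $x_\alpha+x_\beta\geq1$ or $x_\alpha\geq1$, in which input atoms
are replaced by their truth values. Minimize $\sum_h\gamma(D,h)x_h$.

Since the program is bipartite, the constraint matrix is totally unimodular.
The linear program is therefore feasible exactly when $\sch(D)$ is consistent,
and its optimum is then the optimal cost. The same holds after we add $x_h=1$
or $x_h=0$ and restrict the solutions accordingly. Comparing these linear
programs decides whether $h$ is relevant and whether it is necessary.

The linear programs are definable from $D$ and $h$ in $\FPC$. Indeed, the
numbers up to $N(n)$ can be represented by tuples over the counting sort. The
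bits of an oblivious penalty are polynomial-time properties of this ordered
sort, and so they are definable. The theorem of Anderson, Dawar and Holm now
gives (1).

\smallskip\noindent
\emph{(Expressibility).} Assume (1), and let $\varphi_1,\dots,\varphi_s$ be
the unfolding for size $n$. By appending conjunctions with one member, we may
assume that $s=N(n)$ for a polynomial $N$. Write $\bar x=(x_1,\dots,x_k)$.

We guess two kinds of atoms. The \emph{gates} are the atoms $g(i,\bar x)$, of
level $i$, and $\p{ans}(x_1,\dots,x_r)$, of level $s+1$. The \emph{wires} are
listed below. Here $\lambda$ ranges over the finitely many input and equality
literals in $\bar x$, and $1\leq l\leq k$.
\[
\begin{array}{llll}
\text{wire}&\text{head}&\text{source}&\text{active if}\\ \hline
z_\lambda(i,\bar x)&g(i,\bar x)&\lambda&\varphi_i=\lambda\\
z_0(i,j,\bar x)&g(i,\bar x)&g(j,\bar x)&
 j\text{ is an operand of the conjunction or disjunction }\varphi_i\\
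z_l(i,j,\bar x,y)&g(i,\bar x)&g(j,\bar x[x_l:=y])&
 \varphi_i\text{ is formed as }\exists^{\geq\theta}x_l\,\varphi_j\\
z_*(j,\bar x)&\p{ans}(x_1,\dots,x_r)&g(j,\bar x)&j=s
\end{array}
\]
The clauses state that each wire, active or not, implies its head and implies
its source. This clause system is implicative and does not depend on $n$.

Give each ground gate $u$ a threshold $\theta_u$. It is the number of operands
for a conjunction, the number $\theta$ for a counting quantifier, and $1$ in
all other cases. For a truth assignment $v$ to the gates, let $t_u(v)$ be the
number of active wires with head $u$ whose source is true. The source of an
active wire is a literal or a gate of lower level. Hence there is exactly one
assignment $v^*$ such that
\[ v^*_u=1\quad\Longleftrightarrow\quad t_u(v^*)\geq\theta_u . \]
By induction on $i$, it gives $g(i,\bar a)$ the truth value of
$\varphi_i(\bar a)$. It therefore interprets $\p{ans}$ as $Q(D)$.

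Let $d_u$ be the number of active wires with head $u$, and put
\[
T=\sum_u(2\theta_u+1+2d_u),\qquad W_i=(2T+1)^{s+1-i}.
\]
A gate $u$ of level $i$ weighs $(2\theta_u-1)W_i$, and each active wire with
head $u$ weighs $-2W_i$. Inactive wires weigh $0$. The number $T$ depends only
on $n$ and is polynomially bounded, so these weights are oblivious.

Every assignment $v$ to the gates extends to a model. The least weight of an
extension is obtained by including all active wires whose head and source are
true. It equals
\[
E(v)=\sum_u W_{\mathrm{level}(u)}\;v_u\,\bigl(2\theta_u-1-2t_u(v)\bigr).
\]
Let $v\neq v^*$, and let $i$ be the least level at which they differ. The
terms of lower levels coincide. For a gate $u$ of level $i$ we have
$t_u(v)=t_u(v^*)$. The factor in parentheses is then an odd integer, which is
negative exactly when $v^*_u=1$. So level $i$ contributes at least $W_i$ more
to $E(v)$ than to $E(v^*)$. If $i\leq s$, the contributions of the higher
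levels differ by at most $2TW_{i+1}<W_i$. Thus $E(v)>E(v^*)$.

Every best model consequently interprets $\p{ans}$ as $Q(D)$, and
Theorem~\ref{th:translation} gives (3).
\end{proof}

By the theorem of Cai, F\"urer and Immerman, some polynomial-time query is not
expressed by any bipartite schema with oblivious penalties. By
Theorem~\ref{th:theta}, a unit covering schema determines that query. This
separation needs no assumption about complexity classes.

\subsection{The role of numbers}

Finally, we explain why Theorems~\ref{th:delta} and~\ref{th:fpc} use numeric
constants. Over the empty signature, a query of arity $0$ amounts to a set of
domain sizes, that is, to a unary language.

\begin{proposition}
Let $L$ be the relevance query or the necessity query, of arity $0$, of a
number-free schema over the empty signature.
\begin{enumerate}
\item[(a)] $L$ is in $\Tp$, whatever the penalties are.
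\item[(b)] If the schema is a bipartite unit covering schema, then $L$ is
finite or cofinite.
\end{enumerate}
\end{proposition}

\begin{proof}
Every permutation of $U$ is an automorphism. The orbit of a hypothesis is
given by its predicate and the equalities among its arguments, so the number
of orbits is bounded.

\smallskip\noindent
\emph{(Part a).} Penalties are constant on orbits. The possible costs can thus
be listed in polynomial time, by choosing how many hypotheses to take from
each orbit. Ask the questions from the proof of Theorem~\ref{th:theta} for
each listed cost.

\smallskip\noindent
\emph{(Part b).} Given two optimal solutions, take their union on the left
side and their intersection on the right side. Do the same with the sides
exchanged. Both new sets are admissible, and their sizes have the same sum as
before, so both are optimal. Repeating this over all optimal solutions gives
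two extreme optimal solutions, each of which is a union of orbits. Hence
$\p{ans}$ is in some (every) optimal solution exactly when it is in some
(every) optimal solution that is a union of orbits.

For large $n$, whether a given union of orbits is admissible does not depend
on $n$, and its size is a polynomial in $n$. The order among these finitely
many polynomials is eventually constant. So is the value of the query.
\end{proof}

By (a), number-free schemas cannot capture $\Dp$ unless every unary language
in $\Dp$ is in $\Tp$. By (b), bipartite unit schemas cannot express that $n$
is even, although $\FPC$ can. This completes Figure~\ref{fig:results}.

\section{Related Work}\label{sec:related}

The complexity of abduction with penalties was determined by Eiter and Gottlob
(1995) for classical theories, and by Perri et al.\ (2005) for logic programs.
Buccafurri, Leone and Rullo (2000) analyze the closely related weak
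constraints. Ceylan et al.\ (2021) analyze explanations of minimum size and of
minimum weight under existential rules. Membership in a minimum vertex cover
is known to be $\Tp$-complete (Hemaspaandra, Spakowski and Vogel 2005). Thus
it is not new that very simple theories can be hard under polynomial-time
reductions. What we add is that fixed covering programs express \emph{every}
query of the corresponding class on unprocessed, unordered data, and that for
$\Dp$ one program per signature and arity is enough.

Capture theorems are known for normal programs (Schlipf 1995) and for
disjunctive programs (Eiter, Gottlob and Mannila 1997). The closest in spirit
is that of Cadoli and Palopoli (1998), who capture $\mathrm{coNP}$ by
circumscribing Datalog programs. There, too, minimization takes the place of
negation.

Stewart (1993) and Gottlob (1997) characterize $\Tp$ on ordered structures by
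$\NP$-computable quantifiers. Dawar, Gottlob and Hella (1998) show that such
characterizations do not extend to unordered structures unless certain
exponential hierarchies collapse. They observe that $\Dp$ has an order-free
characterization by Lindstr\"om quantifiers that need not be in $\NP$, and
they leave the same question open for $\Tp$. We know of no later answer.
Corollary~\ref{cor:logic} answers it positively. The existence of some logic
for $\Dp$ is their result and not ours.

Kolaitis and Thakur (1994, 1995) use Fagin's theorem to describe optimum
\emph{values} by cardinalities of relations, and we use that idea in
Theorem~\ref{th:unit}. They also show that minimization problems given by
positive universal formulas can be approximated within a constant factor. Our
normal form is compatible with this, because it preserves optimal solutions
but adds a large term to their cost.

Several other ingredients are borrowed. Optimizing over certified oracle
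answers is due to Krentel (1988); Lemma~\ref{lem:order} adds the simultaneous
optimization over orders. The clause gadget in the appendix is the textbook
reduction from satisfiability to vertex cover (Garey and Johnson 1979), and
replacing a weighted vertex by copies is standard. Minimizing weights subject
to implications is the closure problem of Picard (1976). Geometrically
decreasing weights were used to simulate circuits by flows in Goldschlager,
Shaw and Staples (1982). The closest relative of Theorem~\ref{th:fpc} is the
correspondence between symmetric linear programs and symmetric threshold
circuits of Atserias, Dawar and Ochremiak (2019). Our theorem shows that
bipartite vertex cover problems already suffice for all of $\FPC$.

\section{Conclusion}\label{sec:conclusion}

We have strengthened the $\Dp$-completeness of abduction with penalization to
a capture theorem. When numeric constants are available, one covering program
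for each signature and arity expresses all $\Dp$ queries, and the query is
selected by penalties that do not depend on the facts in the database. With
unit penalties and no numeric constants, covering programs capture $\Tp$. In
both settings negation, recursion and constraints add no expressive power.

Two questions remain. Bipartite covering programs capture $\FPC$ with
oblivious penalties, but for unit penalties we have shown only a strict
inclusion. Also, our schemas observe all ground atoms of their observed
predicates. We have not determined the expressive power of positive programs
with a bounded number of observations.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, M. and Dawar, A. 2017. On symmetric circuits and fixed-point logics.
\emph{Theory of Computing Systems} 60.

Anderson, M., Dawar, A. and Holm, B. 2015. Solving linear programs without
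breaking abstractions. \emph{Journal of the ACM} 62.

Atserias, A., Dawar, A. and Ochremiak, J. 2019. On the power of symmetric
linear programs. In \emph{Proc.\ LICS}.

Buccafurri, F., Leone, N. and Rullo, P. 2000. Enhancing disjunctive Datalog by
constraints. \emph{IEEE Transactions on Knowledge and Data Engineering} 12.

Buss, S. and Hay, L. 1991. On truth-table reducibility to SAT.
\emph{Information and Computation} 91.

Cadoli, M. and Palopoli, L. 1998. Circumscribing DATALOG: expressive power and
complexity. \emph{Theoretical Computer Science} 193.

Cai, J., F\"urer, M. and Immerman, N. 1992. An optimal lower bound on the
number of variables for graph identification. \emph{Combinatorica} 12.

Ceylan, \.I.\,\.I., Lukasiewicz, T., Malizia, E., Molinaro, C. and
Vaicenavi\v{c}ius, A. 2021. Preferred explanations for ontology-mediated
queries under existential rules. In \emph{Proc.\ AAAI}.

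Dawar, A., Gottlob, G. and Hella, L. 1998. Capturing relativized complexity
classes without order. \emph{Mathematical Logic Quarterly} 44.

Eiter, T. and Gottlob, G. 1995. The complexity of logic-based abduction.
\emph{Journal of the ACM} 42.

Eiter, T., Gottlob, G. and Mannila, H. 1997. Disjunctive Datalog. \emph{ACM
Transactions on Database Systems} 22.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time
recognizable sets. In \emph{Complexity of Computation}, SIAM--AMS
Proceedings 7.

Garey, M. and Johnson, D. 1979. \emph{Computers and Intractability}. Freeman.

Goldschlager, L., Shaw, R. and Staples, J. 1982. The maximum flow problem is
log space complete for P. \emph{Theoretical Computer Science} 21.

Gottlob, G. 1997. Relativized logspace and generalized quantifiers over finite
ordered structures. \emph{Journal of Symbolic Logic} 62.

Hemaspaandra, E., Spakowski, H. and Vogel, J. 2005. The complexity of Kemeny
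elections. \emph{Theoretical Computer Science} 349.

Immerman, N. 1986. Relational queries computable in polynomial time.
\emph{Information and Control} 68.

Kakas, A. and Mancarella, P. 1990. Generalized stable models: a semantics for
abduction. In \emph{Proc.\ ECAI}.

Kolaitis, P. and Thakur, M. 1994. Logical definability of NP optimization
problems. \emph{Information and Computation} 115.

Kolaitis, P. and Thakur, M. 1995. Approximation properties of NP minimization
classes. \emph{Journal of Computer and System Sciences} 50.

Krentel, M. 1988. The complexity of optimization problems. \emph{Journal of
Computer and System Sciences} 36.

Otto, M. 1997. \emph{Bounded Variable Logics and Counting}. Springer.

Perri, S., Scarcello, F. and Leone, N. 2005. Abductive logic programs with
penalization: semantics, complexity and implementation. \emph{Theory and
Practice of Logic Programming} 5. arXiv:cs/0310047.

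Picard, J.-C. 1976. Maximal closure of a graph and applications to
combinatorial problems. \emph{Management Science} 22.

Schlipf, J. 1995. The expressive powers of the logic programming semantics.
\emph{Journal of Computer and System Sciences} 51.

Stewart, I. 1993. Logical characterizations of bounded query classes I:
logspace oracle machines. \emph{Fundamenta Informaticae} 18.

Vardi, M. 1982. The complexity of relational query languages. In
\emph{Proc.\ STOC}.

Wagner, K. 1990. Bounded query classes. \emph{SIAM Journal on Computing} 19.
\par\endgroup

\appendix
\section{Proof of Theorem \ref{th:translation}}\label{app:translation}

Let $\Phi$ be a clause system. We first remove each literal $y\neq y'$, by
deleting it and substituting $y$ for $y'$ in the rest of its clause. Since
clauses are universally quantified, the models do not change. An implicative
system remains implicative.

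The hypothesis predicates of $P(\Phi)$ are the guessed predicates and the
auxiliary predicates introduced below. Its requirements are as follows.
\begin{enumerate}
\item For each guessed or input predicate $X$, take a new predicate $X^-$ with
the same sorts, and the requirement $[X(\bar z)\vee X^-(\bar z)]$, where the
variables $\bar z$ are distinct.
\item For each sort in use, take a new binary predicate $\p{eq}$ and the
requirement $[\p{eq}(z,z)]$.
\item For a literal $\ell$, let $\ell^*$ be $X(\bar y)$, $X^-(\bar y)$ or
$\p{eq}(y,y')$, according as $\ell$ is $X(\bar y)$, $\neg X(\bar y)$ or
$y=y'$. A clause $\ell_1$ gives the requirement $[\ell_1^*]$, and a clause
$\ell_1\vee\ell_2$ gives $[\ell_1^*\vee\ell_2^*]$.
\item For each clause $\ell_1\vee\dots\vee\ell_m$ with $m\geq3$ and with
variables $\bar x$, take new predicates $c_1,\dots,c_m$. Add the requirements
$[c_i(\bar x)\vee c_j(\bar x)]$ for $i<j$, and $[c_i(\bar x)\vee\ell_i^*]$ for
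every $i$.
\end{enumerate}

If $\Phi$ is implicative, item 4 is not used. Put the predicates $X^-$ with
$X$ guessed on the right side, and all other hypothesis predicates on the
left. Every requirement with two hypotheses then has one on each side. So
$P(\Phi)$ is bipartite.

Fix a database $D$. We partition the ground hypotheses into \emph{blocks}, and
give each block a \emph{quota}:
\[
\begin{array}{ll}
\text{block}&\text{quota}\\ \hline
\{X(\bar a),X^-(\bar a)\},\ X\text{ guessed}&1\\
\{R^-(\bar a)\},\ R\in\sigma&1\text{ if }R(\bar a)\notin D,\text{ otherwise }0\\
\{\p{eq}(a,b)\}&1\text{ if }a=b,\text{ otherwise }0\\
\{c_1(\bar a),\dots,c_m(\bar a)\}&m-1
\end{array}
\]
By items 1, 2 and 4, an admissible solution contains at least the quota of
atoms from every block. Call an admissible solution \emph{tight} if it
contains exactly the quota from every block.

\begin{lemma}\label{lem:tight}
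The models of $\Phi$ are exactly the restrictions of the tight solutions to
the guessed atoms.
\end{lemma}

\begin{proof}
Let $S$ be tight, and let $I$ be its restriction. By the first three quotas, a
ground literal $\ell$ is true in $(D,I)$ exactly when $\ell^*\in S\cup D$.
Item 3 then shows that all clauses with at most two literals hold. For a
ground instance of a longer clause, $S$ omits some $c_i(\bar a)$. By item 4,
the literal $\ell_i$ is true in that instance. Hence $I$ is a model.

Conversely, let $I$ be a model. Add $X^-(\bar a)$ for every false guessed or
input atom $X(\bar a)$, and add all atoms $\p{eq}(a,a)$. For each ground
instance of a clause with $m\geq3$ literals, choose a true literal $\ell_i$
and add the atoms $c_j(\bar a)$ with $j\neq i$. The resulting set satisfies
all requirements and meets every quota exactly.
\end{proof}

\begin{lemma}\label{lem:copies}
Consider a number-free covering schema in which all atoms of each hypothesis
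predicate $h$ have the penalty $p_h(n)$. Suppose that each $p_h$ is a
polynomial with natural coefficients and a positive constant term. Then there
is a unit covering schema whose optimal solutions, restricted to the original
hypotheses, are exactly the original optimal solutions.
\end{lemma}

\begin{proof}
Write $p_h(n)=n^{d_1}+\dots+n^{d_s}$, with repetitions allowed and with
$d_1=0$. Take predicates $h_1=h,h_2,\dots,h_s$, where $h_j$ has $d_j$ more
element positions than $h$. The \emph{copies} of $h(\bar a)$ are the $p_h(n)$
atoms $h_j(\bar a,\bar b)$.

Replace each requirement by all its variants. A variant is obtained by
replacing every occurrence of a hypothesis $h(\bar y)$, independently, by some
$h_j(\bar y,\bar z)$. The variables $\bar z$ are distinct and are new for each
occurrence. Input atoms are unchanged.

For a set $S'$ of new hypotheses, let $S$ contain the original hypotheses all
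of whose copies are in $S'$. Then $S$ violates a ground requirement exactly
when its input atoms are false and each of its hypotheses has a copy outside
$S'$. This happens exactly when $S'$ violates one of the corresponding ground
variants. Hence $S'$ is admissible if and only if $S$ is.

Moreover, $|S'|$ is at least the cost of $S$, with equality exactly when $S'$
consists of the copies of the members of $S$. The new optimal solutions are
therefore the sets of all copies of the original optimal solutions. Since
$h(\bar a)$ is itself one of its copies, restriction recovers the original
solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:translation}]
Let $w$ be the weight function, extended by $0$ to the auxiliary hypotheses.
Choose an integer $M>\sum_h|w(h)|$ that depends only on $n$ and is computable
in time polynomial in $n$. Put $\gamma(D,h)=M+w(h)$. These penalties are
positive and oblivious, and a set $S$ costs $M|S|+w(S)$.

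Let $L$ be the sum of all quotas. A tight solution has $L$ members, and every
other admissible solution has at least $L+1$. Tight solutions exist by
Lemma~\ref{lem:tight}, since the empty set is a model. Any two sets differ in
weight by less than $M$. Thus the optimal solutions are exactly the tight
solutions of least weight.

\smallskip\noindent
\emph{(Soundness).} An optimal solution is tight, so it restricts to a model
of the same weight. A lighter model would extend to a cheaper tight solution.
Hence the restriction is a best model.

\smallskip\noindent
\emph{(Completeness).} A best model extends to a tight solution of the same
weight. No tight solution is lighter, because its restriction would be a
lighter model. Hence the extension is optimal.

\smallskip
Finally, suppose that $\Phi$ uses no numbers, and that the weight of each
guessed predicate is an integer polynomial in $n$. Choose for $M$ a polynomial
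of sufficiently large degree, with sufficiently large natural coefficients.
Then $M>\sum_h|w(h)|$ for all $n\geq1$, and every penalty is a polynomial with
natural coefficients and a positive constant term. Lemma~\ref{lem:copies}
gives the required unit schema.
\end{proof}

\end{document}
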